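# Universal recovery using sparse binary matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a vector $x\in\mathbb R^n$ from a sketch $Mx$ when the structure of $x$ is described by an arbitrary convex function $f$, unknown at the time the sketch is taken. Dense Gaussian matrices are *universal* for this task: minimizing $f$ succeeds once the number of rows exceeds the statistical dimension $\delta$ of $f$ at $x$.

We show that, for every $f$, a random *binary* matrix with $O_\epsilon(\log n)$ ones per column needs only $(1+\epsilon)\delta+O_\epsilon(\log n)$ rows. The guarantee holds for each fixed signal and is stable in the $\ell_2$ norm. Given a bound $R\ge\|x\|_2$, the decoder reaches accuracy $O_\epsilon(2^{-L}R)$ with probability $1-Ln^{-10}$ by solving $O(L\log n)$ convex programs. The usual single program can fail for these matrices. In particular, one sparse sketch supports $\ell_2/\ell_2$ sparse recovery, up to this accuracy, in any fixed orthonormal basis.

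## 1 Introduction

A structured signal $x\in\mathbb R^n$ can often be reconstructed from a short linear *sketch* $Mx\in\mathbb R^m$. The structure may be sparsity in some basis, a sparse gradient, or low rank. The standard method is to choose a convex function $f$ that favors the structure and to solve

$$(P_f)\qquad \min f(y)\ \text{ subject to }\ My=Mx .$$

For Gaussian $M$ this method is well understood. It passes from failure to success when $m$ crosses the *statistical dimension* $\delta(f,x)$ of the cone of descent directions of $f$ at $x$ [CRPW12, ALMT14]. The same distribution serves every $f$, so the model can be chosen by the decoder. This property is called *universality*.

Gaussian matrices are dense, so changing one coordinate of $x$ changes all $m$ entries of the sketch. Berinde and Indyk [BI08] showed that, for sparsity in the standard basis, binary matrices with $O(\log(n/k))$ ones per column and $O(k\log(n/k))$ rows can be used instead. Their comparison of methods sets universality aside, and in their wavelet experiments the sparse matrix is applied after the change of basis. In their total variation experiments, however, the matrix acts directly on the pixels of an image, which are not sparse, and it still performs like a dense matrix. This suggests a general question: can sparse matrices replace Gaussian ones for *every* signal model?

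| Paper | Model | Sketch length | Update | Guarantee |
|---|---|---|---|---|
| [CCFC02] | standard basis | $O(k\log n)$ | $O(\log n)$ | $\ell_2/\ell_2$, each $x$ |
| [BI08] | standard basis | $O(k\log(n/k))$ | $O(\log(n/k))$ | $\ell_1/\ell_1$, all $x$ |
| [BDN15] | incoherent basis | $k\log^{O(1)}n$ | $\log^{O(1)}n$ | RIP |
| [BDN15] | any basis | $k\log^{O(1)}n$ | $k\log^{O(1)}n$ | RIP |
| [CRPW12, ALMT14] | any convex $f$ | $\delta+O(\sqrt\delta)$ | $m$ | exact, each $x$ |
| [OT18] | any convex $f$ | $\delta+o(n)$ | $\Theta(m)$ | exact, each $x$ |
| This paper | any basis | $(2+\epsilon)k\log(en/k)+O(\log n)$ | $O(\log n)$ | $\ell_2/\ell_2$, each $x$ |
| This paper | any convex $f$ | $(1+\epsilon)\delta+O(\log n)$ | $O(\log n)$ | $\ell_2/\ell_2$, each $x$ |

Figure 1: Selected results. "Basis" refers to $k$-sparsity in an orthonormal basis, "update" is the number of non-zero entries per column, and RIP is the restricted isometry property. In the last two rows the constants depend on $\epsilon$, and the error has an additional term $O(2^{-L}R)$.

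Figure 1 summarizes the closest earlier work. The general theory of Bourgain, Dirksen and Nelson [BDN15] gives sparse matrices that preserve Euclidean norms on a set, but the column sparsity depends on how the set is placed relative to the coordinate axes. This is unavoidable for norm preservation: a restricted isometry of optimal length needs $\Omega(m)$ non-zero entries in some column unless $k$ is nearly linear in $n$ [NN13]. The universality laws of Oymak and Tropp [OT18] give the Gaussian threshold for matrices with a constant fraction of non-zero entries. Fourier-based constructions [ORS18] allow fast multiplication but have dense columns.

We answer the question affirmatively, with a new decoder. Our main result (Theorem 2 in Section 2.4) gives a random binary matrix $M$ with $O_\epsilon(\log n)$ ones per column, whose distribution depends only on $n$, $m$ and $\epsilon$. Fix a convex $f$, a signal $x$, and a vector $x^*$ such that $m\ge(1+\epsilon)\delta(f,x^*)$, where $C(\epsilon)\log n\le m\le n$. Given $R\ge\|x\|_2$, the decoder solves $O(L\log n)$ convex programs and returns $x^\#$ such that

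$$\|x^\#-x\|_2\le C(\epsilon)\big(\|x-x^*\|_2+2^{-L}R\big)$$

with probability at least $1-Ln^{-10}$. It tolerates measurement noise that is independent of $M$, and it needs to know neither the noise level nor $\|x-x^*\|_2$. Thus the update time falls from $m$ to $O_\epsilon(\log n)$, while the sketch length keeps the Gaussian leading constant.

The theorem also covers non-convex $f$, for which the programs need not be tractable. This gives a comparison with all decoders (Theorem 3). If any decoder stably recovers a closed set of signals from $m_0$ Gaussian measurements with a constant approximation factor, then our matrix does so from $O(m_0+\log n)$ measurements, up to the same accuracy term.

The program $(P_f)$ itself can fail for our matrices, even for sparsity in an orthonormal basis (Proposition 1). The obstacle, studied for other sparse ensembles in [GMM22], is that the kernel contains vectors dominated by a few coordinates. Our decoder therefore combines the geometric and combinatorial approaches, and the proof has two parts.

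First, we show that concentrated vectors are the only obstacle. On *flat* vectors a sparse matrix satisfies Gordon's escape theorem [Gor88] with the sharp constant (Theorem 1). Flat vectors were known to suit sparse matrices, for finite sets [Mat08] and up to polylogarithmic factors in general [BDN15]. As in [OT18], we compare a smoothed minimum with its Gaussian counterpart by a Lindeberg-type argument. To make the error small relative to $m$ rather than $n$, we discretize the dual variable and smooth by Gaussian convolution. The Gaussian width then controls the sum of the second derivatives.

Second, a small Count-Sketch [CCFC02] confines $x$ to a box. Adding this box to $(P_f)$ forces any large error to be flat, so the error is halved. We repeat this step with the *same* sketch, which requires an estimator that withstands adaptive queries (Lemma 3). Randomizing a Count-Sketch estimator for this purpose is an idea of Cohen et al. [CLN+22], who use differential privacy. We give a direct argument that loses no logarithmic factor in our setting. Longer-range dependence is removed by randomly shifted rounding, as in Saks and Zhou [SZ99].

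### 1.1 Notation

Logarithms are natural unless a base is shown, and $n\ge3$. We write $[n]=\{1,\dots,n\}$ and $B_\infty=[-1,1]^n$, and $e_i$ is a standard basis vector. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. Distances are Euclidean. The letter $g$ denotes a standard Gaussian vector. The *Gaussian width* of a bounded set $\Omega$ is $w(\Omega)=\mathbb E\sup_{z\in\Omega}\langle g,z\rangle$, with $w(\emptyset)=0$.

## 2 Theory

### 2.1 Definitions

**Definition 1.** A *$(b,d)$-hash matrix* $A$ has $n$ columns and rows indexed by $(\ell,\beta)\in[d]\times[b]$. Column $i$ has ones in the rows $(\ell,h_\ell(i))$, $\ell\in[d]$, and zeros elsewhere. The values $h_\ell(i)$ are independent and uniform in $[b]$. The rows with the same $\ell$ form a *block*.

We use two derived matrices. The *centered* matrix is $\bar A=\Pi A$, where the orthogonal projection $\Pi$ subtracts from each block its average. The rank of $\Pi$ is $(b-1)d$.

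From a $(2b,d)$-hash matrix $B$ we obtain the *signed* matrix $\tilde B$ by pairing the rows of each block and taking the difference of each pair. In block $\ell$, column $i$ of $\tilde B$ has a single non-zero entry $\varsigma_\ell(i)=\pm1$, in a position $h_\ell(i)\in[b]$. The *labels* $(h_\ell(i),\varsigma_\ell(i))$ are independent and uniform.

**Definition 2.** For $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$, a point $x^*$ with $f(x^*)<\infty$, and $r\ge0$, let

$$\Omega(\rho)=\Big\{\frac{y-x^*}{\|y-x^*\|_2}: f(y)\le f(x^*),\ \rho\le\|y-x^*\|_2\le16\rho\Big\},\qquad \delta_r(f,x^*)=\sup_{\rho>r}w(\Omega(\rho))^2 .$$

For convex $f$, the statistical dimension $\delta(f,x^*)$ is the expected squared norm of the projection of $g$ onto the closed cone generated by $\{y-x^*:f(y)\le f(x^*)\}$. Each $\Omega(\rho)$ consists of unit vectors in that cone, so $\delta_0(f,x^*)\le\delta(f,x^*)$.

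**Definition 3.** Given $b$, a unit vector is *$\kappa$-flat* if its distance from $(\kappa/\sqrt b)B_\infty$ is at most $\kappa$.

We use the following standard facts. See [Gor88, Ver18] for the first three and [BLM13, Theorem 6.7] for the last.

* **(F1)** Let $\Gamma$ be an $N\times n$ standard Gaussian matrix. If $\Omega$ consists of unit vectors, then $\inf_\Omega\|\Gamma z\|_2\ge\sqrt{N-1}-w(\Omega)-t$ with probability at least $1-e^{-t^2/2}$. If $\Omega$ lies in the unit ball, then $\mathbb E\sup_\Omega\|\Gamma z\|_2\le\sqrt N+w(\Omega)$.
* **(F2)** A $\lambda$-Lipschitz map increases Gaussian width by a factor of at most $\lambda$. The map $z\mapsto z/\|z\|_2$ is $1/\rho$-Lipschitz on $\{\|z\|_2\ge\rho\}$.
* **(F3)** Let $\mathcal N(\Omega,s)$ be the least number of balls of radius $s$ centered in $\Omega$ that cover $\Omega$. Then $\log\mathcal N(\Omega,s)=O(w(\Omega)^2/s^2)$ and $w(\Omega)=O\big(\int_0^\infty\sqrt{\log\mathcal N(\Omega,s)}\,ds\big)$.
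* **(F4)** Let $Z$ be a function of independent variables, and let $Z_i$ be its supremum over the $i$-th variable. If always $\sum_i(Z_i-Z)^2\le v$, then $\Pr[Z<\mathbb EZ-t]\le e^{-t^2/(2v)}$.

**Claim 1.** *Let $X$ be a centered or signed matrix with $d$ blocks of $b$ rows. For fixed $z$, we have $\|Xz\|_1\le2d\sqrt b\,\|z\|_2$ with probability at least $1-e^{-bd/2}$.*

*Proof.* Each block of $Xz$ has expected squared norm at most $\|z\|_2^2$, so $\mathbb E\|Xz\|_1\le d\sqrt b\|z\|_2$. Resampling column $i$ in one block changes $\|Xz\|_1$ by at most $2|z_i|$. The claim follows from the bounded differences inequality. □

### 2.2 An escape theorem for flat vectors

In this section $b\ge2$, $N=bd$ and $N'=(b-1)d\ge N/2$. Let $G=\Pi\Gamma$, where $\Gamma$ is an $N\times n$ standard Gaussian matrix. We begin with an $\ell_1$ bound for $G$.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is $a(\epsilon)\in(0,1)$ such that the following holds when $N$ is large enough in terms of $\epsilon$. If $\Omega$ is a non-empty set of unit vectors with $w(\Omega)\le(1-\epsilon)\sqrt{N'}$, then $\mathbb E\inf_\Omega\|Gz\|_1\ge a(\epsilon)N$.*

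*Proof.* Choose $0<\eta\le\epsilon/16$ with $\eta\log(e/\eta)\le\epsilon^2/128$. Assume $N\ge1/\eta$ and let $s=\lfloor\eta N\rfloor$. For a set $S$ of $s$ rows, let $P_S$ be the orthogonal projection onto the vectors in the range of $\Pi$ that vanish on $S$. Its rank is at least $N'-s$, and $\|(Gz)_{S^c}\|_2\ge\|P_S\Gamma z\|_2$.

Since $s+1\le4\eta N'$, we have $\sqrt{N'-s-1}\ge(1-\epsilon/4)\sqrt{N'}$. By (F1) with $t=\epsilon\sqrt{N'}/4$,

$$\inf_\Omega\|(Gz)_{S^c}\|_2\ge\epsilon\sqrt{N'}/2\ge\epsilon\sqrt N/3$$

except with probability $e^{-\epsilon^2N/64}$. There are at most $e^{\epsilon^2N/128}$ sets $S$. So for large $N$ the bound holds for all of them with probability at least $1/2$.

If $S$ indexes the $s$ largest entries of $Gz$ in magnitude, then $\|Gz\|_1\ge\sqrt{s+1}\,\|(Gz)_{S^c}\|_2$. We can thus take $a(\epsilon)=\epsilon\sqrt\eta/6$. □

The next lemma bounds the derivatives of a smoothed minimum. Put $K=2\sqrt{\log n}\ge2$.

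**Lemma 2.** *Let $\Omega$ be a non-empty compact convex subset of the unit ball, let $\tau>0$, and define*

$$\Phi(v)=\mathbb E\min_{z\in\Omega}\langle v+\tau g,z\rangle,\qquad Q_i(v)=-\partial_i^2\Phi(v)+\frac1{n\tau}.$$

*Then $\Phi$ is smooth, $\nabla\Phi(v)\in\Omega$, $Q_i(v)>0$, and $\sum_iQ_i(v)\le(w(\Omega)+1)/\tau$. Moreover, for $|s|\le\tau/K$,*

$$|\partial_i^2\Phi(v+se_i)|\le3Q_i(v),\qquad|\partial_i^3\Phi(v+se_i)|\le\frac{6K}\tau Q_i(v).$$

*Proof.* The function $\Phi$ is a Gaussian convolution of a concave 1-Lipschitz function, so it is smooth and concave. The minimizer $z(g)$ is almost surely unique, and $\nabla\Phi(v)=\mathbb Ez(g)\in\Omega$. Gaussian integration by parts gives

$$-\sum_i\partial_i^2\Phi(v)=\mathbb E\langle-g,z(g)\rangle/\tau\le w(\Omega)/\tau .$$

Let $\varphi$ be the density of $N(0,\tau^2)$. Averaging first over the other coordinates of $g$ shows that $s\mapsto\Phi(v+se_i)$ is the convolution of $\varphi$ with a concave 1-Lipschitz function of one variable. Hence

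$$-\partial_i^2\Phi(v+se_i)=\int\varphi(s-y)\,\nu(dy)$$

for a positive measure $\nu$ of mass at most 2.

Let $|s|\le\tau/K$. If $|y|\le K\tau$, then $\varphi(s-y)\le e\,\varphi(y)$ and $|\varphi'(s-y)|\le(2eK/\tau)\varphi(y)$. If $|y|>K\tau$, then $|s-y|\ge3K\tau/4$, so $\varphi(s-y)\le1/(n\tau)$ and $|\varphi'(s-y)|\le K/(n\tau^2)$. Integrating against $\nu$ gives both bounds. □

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $\kappa\in(0,1)$ and $C$ with the following property. Let $A$ be a $(b,d)$-hash matrix with $b\ge2$ and $d\ge C\log n$. Let $\Omega$ be a fixed set of unit vectors with $w(\Omega)\le(1-\epsilon)\sqrt{(b-1)d}$. Then, with probability at least $1-n^{-20}$, every $\kappa$-flat $z\in\Omega$ satisfies*

$$\|\bar Az\|_1\ge\kappa\,d\sqrt b .$$

*Proof.* Put $a=a(\epsilon/2)/2$ and $\sigma=a/30$. We will choose $\lambda\ge1$, then $\kappa\le\min\{\epsilon/4,\,a/3,\,1/(32\lambda)\}$, and then $C$, all depending only on $\epsilon$. We may assume that $\Omega$ contains a $\kappa$-flat vector.

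*Step 1: clipping.* For a $\kappa$-flat $z$, let $z'$ be obtained by clipping each coordinate to $[-2\kappa/\sqrt b,\,2\kappa/\sqrt b]$. The numbers $t_i=(|z_i|-\kappa/\sqrt b)_+$ satisfy $\sum t_i^2\le\kappa^2$, and

$$|z_i-z_i'|=(t_i-\kappa/\sqrt b)_+\le t_i^2\sqrt b/(4\kappa).$$

The columns of $\bar A$ have $\ell_1$ norm at most $2d$. Therefore

$$\|z-z'\|_2\le\kappa,\qquad\|\bar A(z-z')\|_1\le\kappa d\sqrt b/2.\tag{1}$$

Let $\Omega'$ be the closure of the set of all $z'$ obtained from $\kappa$-flat $z\in\Omega$. By (F2), $w(\Omega')\le w(\Omega)\le\sqrt N$. Our goal is a lower bound on $Z=\min_{\Omega'}\|\bar Az\|_1$.

*Step 2: a smooth substitute for $Z$.* By (F3), $\Omega'$ is covered by $J=e^{O(N/\epsilon^2)}$ closed balls of radius $\epsilon/4$ centered in $\Omega'$. Let $\Omega_j$ be the convex hull of the part of $\Omega'$ in the $j$-th ball. The union $\Omega''$ of the sets $\Omega_j$ has the same width as $\Omega'$, and its elements have norms in $[1-\epsilon/2,1]$. By (F2), its normalization has width at most $(1-\epsilon/2)\sqrt{N'}$. Lemma 1 gives

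$$\mathbb E\min_{\Omega''}\|Gz\|_1\ge aN.\tag{2}$$

Let $P\subset[-1,1]^N$ be a $\sigma$-net of this cube in the $\ell_\infty$ norm, with $|P|\le(3/\sigma)^N$. Let $\Phi_j$ be the function of Lemma 2 for $\Omega_j$ and $\tau=\sigma\sqrt N$. For an $N\times n$ matrix $X$ define

$$H_{jp}(X)=\Phi_j(X^Tp),\qquad W_j=\sum_{p\in P}e^{\lambda H_{jp}(X)},\qquad F(X)=-\frac1\lambda\log\sum_jW_j^{-1}.$$

Then

$$-\frac{\log J}\lambda\le F(X)-\min_j\max_pH_{jp}(X)\le\frac{\log|P|}\lambda .$$

Choose $\lambda$ so that $(\log J+\log|P|)/\lambda\le aN/10$.

From the definition of $\Phi_j$,

$$\min_{\Omega_j}\langle v,z\rangle-\sigma N\le\Phi_j(v)\le\min_{\Omega_j}\langle v,z\rangle .$$

The upper bound gives $\min_j\max_pH_{jp}(\sqrt b\bar A)\le\sqrt b\,Z$. The lower bound, with the minimax theorem on $[-1,1]^N\times\Omega_j$, gives

$$\max_pH_{jp}(G)\ge\min_{\Omega_j}\|Gz\|_1-\sigma\max_{\Omega''}\|Gz\|_1-\sigma N .$$

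By (F1), $\mathbb E\max_{\Omega''}\|Gz\|_1\le2N$. Combining these bounds with (2), we obtain

$$\sqrt b\,\mathbb EZ\ge0.8\,aN-\big|\mathbb EF(\sqrt b\bar A)-\mathbb EF(G)\big|.\tag{3}$$

*Step 3: third derivatives.* The numbers

$$\pi_{jp}=\frac{\partial F}{\partial H_{jp}}=\frac{W_j^{-1}}{\sum_{j'}W_{j'}^{-1}}\cdot\frac{e^{\lambda H_{jp}}}{W_j}$$

form a probability distribution. Write $\langle\cdot\rangle$ for its average and $\langle\cdot\rangle_j$ for the conditional average given $j$. Let primes denote derivatives along a line in matrix space. Then $F'=\langle H'\rangle$ and $\pi'=\lambda\pi D$, where $D=H'-2\langle H'\rangle_j+\langle H'\rangle$. Differentiating again,

$$F'''=\langle H'''\rangle+2\lambda\langle DH''\rangle+\lambda\langle D'H'\rangle+\lambda^2\langle D^2H'\rangle,$$

$$D'=H''-2\langle H''\rangle_j+\langle H''\rangle-2\lambda\operatorname{Var}_j(H')+\lambda\langle DH'\rangle .$$

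Suppose that $|H'_{jp}|\le h$ for all $j,p$. Using $|D|\le4h$ and $\langle D^2\rangle\le16\langle H'^2\rangle$, we get

$$|F'''|\le\langle|H'''|\rangle+12\lambda h\langle|H''|\rangle+22\lambda^2h\langle H'^2\rangle.\tag{4}$$

Fix $X$ and a column $i$. We apply (4) at a point $Y=X+\xi_0e_i^T$ with $\|\xi_0\|_1\le4\sqrt b$, in a direction $\xi e_i^T$ with $\|\xi\|_1\le2\sqrt b$. We have $Y^Tp=X^Tp+se_i$ with $|s|\le4\sqrt b$, and this is at most $\tau/K$ when $C$ is large.

For each pair $(j,p)$, let $Q_i$ and $\zeta_i$ be the values of $Q_i$ and $\partial_i\Phi_j$ at the unperturbed point $X^Tp$. Since $\nabla\Phi_j\in\Omega_j$, we have $|\partial_i\Phi_j|\le2\kappa/\sqrt b$ everywhere. By Lemma 2, $\partial_i\Phi_j(Y^Tp)$ differs from $\zeta_i$ by at most $\min\{4\kappa/\sqrt b,\,12\sqrt b\,Q_i\}$, whose square is at most $48\kappa Q_i$. Thus, at $Y$,

$$|H'|\le4\kappa,\qquad H'^2\le8b(\zeta_i^2+48Q_i),\qquad|H''|\le12bQ_i,\qquad|H'''|\le\frac{48K}{\sigma\sqrt d}\,bQ_i .$$

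Also $|H_{jp}(Y)-H_{jp}(X)|\le8\kappa$, so $\pi(Y)\le e^{32\lambda\kappa}\pi(X)\le e\,\pi(X)$. It follows from (4) that $|F'''|$ at $Y$ is at most

$$E_i(X):=C_0\,b\Big(\lambda^2\kappa+\frac K{\sigma\sqrt d}\Big)\langle\zeta_i^2+Q_i\rangle ,$$

where $C_0$ is an absolute constant and the average is now taken at $X$. By polarization, after increasing $C_0$, the same bound holds for mixed third derivatives in any three such directions.

For every $(j,p)$ we have $\sum_i\zeta_i^2\le1$ and $\sum_iQ_i\le2/\sigma$. Hence, for every $X$,

$$\sum_iE_i(X)\le\frac{3C_0b}\sigma\Big(\lambda^2\kappa+\frac K{\sigma\sqrt d}\Big)\le\frac{ab}{10},\tag{5}$$

where the last inequality holds once $\kappa$ is small and $C$ is large.

*Step 4: interpolation.* Let $\xi_{\ell i}=\sqrt b\,\Pi e_{(\ell,h_\ell(i))}$, so that $\sqrt b\bar A=\sum_{\ell,i}\xi_{\ell i}e_i^T$. These vectors are independent and have mean zero and $\ell_1$ norm at most $2\sqrt b$. The covariance of $\xi_{\ell i}$ is the $\ell$-th diagonal block of $\Pi$. For $t\in[0,1]$, take independent Bernoulli variables $\chi_{\ell i}$ of mean $t$ and put

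$$X_t=\sum_{\ell,i}\chi_{\ell i}\,\xi_{\ell i}e_i^T+\sqrt{1-t}\,G .$$

Let $X_t^{\ell i}$ be $X_t$ without the term $(\ell,i)$ of the sum, and let $V_{\ell i}$ be an independent copy of $\xi_{\ell i}e_i^T$. Differentiating the Bernoulli probabilities and integrating by parts in $G$ gives, for $0<t<1$,

$$\frac d{dt}\mathbb EF(X_t)=\sum_{\ell,i}\mathbb E\Big[F(X_t^{\ell i}+V_{\ell i})-F(X_t^{\ell i})-\tfrac12\nabla^2F(X_t)[V_{\ell i},V_{\ell i}]\Big].$$

Expand the first difference around $X_t^{\ell i}$. The linear term has mean zero. The quadratic term differs from the subtracted one by at most $E_i(X_t)/2$, and the remainder is at most $E_i(X_t)/6$. Step 3 applies here because every point involved differs from $X_t$ only in column $i$, by at most $4\sqrt b$ in $\ell_1$ norm.

By (5), the derivative is at most $aN/10$ in absolute value. Now (3) gives $\mathbb EZ\ge0.7\,a\,d\sqrt b$.

*Step 5: concentration.* Let $z$ attain the minimum defining $Z$. Changing $h_\ell(i)$ increases $Z$ by at most $2|z_i|$, so (F4) applies with $v=4d$. Thus $Z\ge a\,d\sqrt b/2$, except with probability $e^{-a^2N/200}$, which is at most $n^{-20}$ for large $C$. The theorem follows from (1) and $\kappa\le a/3$. □

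### 2.3 Reusing a sketch

Put $T=\lceil14\log_2n\rceil$ and $d'=10T$. Let $\tilde B$ be a signed matrix with $d'$ blocks of $b'\le n$ rows. Suppose we hold $s_B=\tilde Bx+\tilde\mu$, where $x$ and $\tilde\mu$ are fixed. The following procedure is meant to turn a ball containing $x$ into a box containing $x$.

**Procedure** $\mathrm{Box}(u,\rho)$. Let $\theta=100\rho/\sqrt{b'}$ and $c=s_B-\tilde Bu$.

1. For each $i\in[n]$ and each non-zero multiple $\alpha$ of $3\theta$ with $|\alpha|\le\rho$, in a fixed order, perform the following *test*. Let $\psi$ be the fraction of blocks $\ell$ in which the *reading* $\varsigma_\ell(i)\,c_{\ell,h_\ell(i)}$ exceeds $\alpha$. Using fresh coins, answer "above" with probability $\min\{1,(3\psi-1)_+\}$, and "below" otherwise.
2. Return the vector $v$ with $v_i=u_i+3\theta(n_i^+-n_i^-)$. Here $n_i^+$ counts the positive $\alpha$ answered "above" for coordinate $i$, and $n_i^-$ counts the negative $\alpha$ answered "below".

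A call is *legal* if $\|x-u\|_2\le\rho$, and *accurate* if $\|v-x\|_\infty\le4\theta$.

**Lemma 3.** *Consider $T$ calls $\mathrm{Box}(u_t,\rho_t)$, where the radii $\rho_t>0$ are fixed and at least $\|\tilde\mu\|_2/\sqrt{d'}$, and each $u_t$ is a fixed function of the outputs of earlier calls. With probability at least $1-n^{3/2}2^{-T}$, the following holds for every $t$: if the first $t$ calls are legal, then the $t$-th call is accurate.*

*Proof.* In a given call, write $z=x-u$. A test $(i,\alpha)$ is *close* if $|z_i-\alpha|\le\theta$. Every other test has a *right answer*, which is "above" exactly when $z_i>\alpha$.

A legal call in which every non-close test is answered rightly is accurate. Indeed, if $z_i\ge0$, then $n_i^-=0$ and $z_i-4\theta\le3\theta n_i^+\le z_i+\theta$. The other case is symmetric.

In a legal call, each coordinate has at most one close test, and it has none unless $|z_i|\ge2\theta$. So $T$ legal calls contain at most $T$ close tests per coordinate, and at most $N_0=Tb'/40000$ in total.

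A *history* is an initial sequence of answers. It determines the next test and its vector $z$, without reference to $\tilde B$. A history is *valid* if its non-close tests were answered rightly and all calls so far, including the one containing the next test, are legal. Valid histories branch only at close tests, so there are at most $2^{N_0}$ of any given length.

There are at most $Tn^{3/2}$ positions in the sequence of tests. Fix one, which we call the *target*. Let $j$ be its coordinate and $\rho,\theta$ its parameters. We bound the probability that the target is reached by a valid history, is not close, and is answered wrongly.

*The columns other than $j$.* For each valid history leading to the target, put $c^-=\tilde Bz_{[n]\setminus\{j\}}+\tilde\mu$. This vector does not depend on column $j$. By Claim 1, except with probability $2^{N_0}e^{-b'd'/2}\le e^{-1.3T}$, all these vectors satisfy $\|c^-\|_1\le3d'\sqrt{b'}\rho$. Fix the columns other than $j$ so that this holds.

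Call a row *loud* for such a history if its entry in $c^-$ exceeds $\theta$ in magnitude. At most $0.03\,b'd'$ rows are loud. A reading of coordinate $j$ from a row that is not loud is within $\theta$ of $z_j$. Hence a wrong answer requires the following event $\mathcal E$: the target is reached by a valid history, and column $j$ meets more than $d'/3$ rows that are loud for that history.

*Column $j$.* Let $\omega=(\omega_1,\dots,\omega_{d'})$ be the labels of column $j$. For a history $H$ ending before the target test, let $U(H,\omega)$ be the probability of $\mathcal E$, over the remaining coins, when the process is continued from $H$ with labels $\omega$. This is zero if $H$ is invalid.

Let $n_1(H)$ and $n_2(H)$ count the close tests in $H$ on coordinate $j$ and on the other coordinates, respectively. We claim that for every $\Lambda\subseteq[d']$ and every value of $\omega_\Lambda$,

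$$\mathbb E_{\omega_{\Lambda^c}}U(H,\omega)\le2^{T-n_1(H)}\,(1+12/b')^{N_0-n_2(H)}\;2^{|\Lambda|}\,e^{-2T}.\tag{6}$$

The expectation is over uniform labels, with no conditioning on $H$. We prove (6) for valid $H$ by backward induction.

Suppose the next test is the target. Let $q_\ell$ be the fraction of loud rows in block $\ell$. Markov's inequality bounds the left side of (6) by

$$2^{-d'/3}\,2^{|\Lambda|}\prod_{\ell\notin\Lambda}(1+q_\ell)\le2^{|\Lambda|}\,2^{-d'/3}e^{0.03d'}\le2^{|\Lambda|}e^{-2T}.$$

This suffices, because $n_1(H)\le T$ and $n_2(H)\le N_0$.

Otherwise there are three cases. If the next test is not close, only its right answer contributes, and (6) is inherited. If it is a close test on $j$, we bound the probability of each answer by 1, which costs a factor of 2.

Finally, suppose it is a close test on $i\ne j$. Let $p(o\mid\omega)$ be the probability of answer $o$. Let $p_\Lambda(o)$ be the same probability computed after erasing column $j$ in the blocks outside $\Lambda$. It depends on $\omega$ only through $\omega_\Lambda$. The erasure changes a reading of $i$ only in a block where $i$ and $j$ collide, so

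$$p(o\mid\omega)\le p_\Lambda(o)+\frac3{d'}\sum_{\ell\notin\Lambda}\mathbf 1[h_\ell(j)=h_\ell(i)].$$

Substitute this into $U(H,\omega)=\sum_op(o\mid\omega)\,U(Ho,\omega)$. For the first term, use the induction hypothesis with $\Lambda$, together with $\sum_op_\Lambda(o)=1$. For the term indexed by $\ell$, condition on $\omega_\ell$ and use the hypothesis with $\Lambda\cup\{\ell\}$. The collision has probability $1/b'$, and enlarging $\Lambda$ costs a factor of 2. With two answers and at most $d'$ blocks, the total cost is a factor of at most

$$1+2\cdot d'\cdot\frac3{d'}\cdot\frac1{b'}\cdot2=1+\frac{12}{b'}.$$

This proves (6).

Taking $H$ and $\Lambda$ empty gives $\Pr[\mathcal E]\le2^Te^{0.0003T}e^{-2T}\le e^{-1.3T}$. Summing over the targets, the failure probability is at most $2Tn^{3/2}e^{-1.3T}\le n^{3/2}2^{-T}$. □

### 2.4 Universal recovery

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that the following holds whenever $C\log n\le m\le n$. There are a randomized decoder and a random binary matrix $M$, with at most $m$ rows and at most $C\log n$ ones per column, whose distribution depends only on $n,m,\epsilon$.*

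*Fix a lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$, a point $x^*$ with $f(x^*)<\infty$, and $r\ge0$ such that*

$$m\ge(1+\epsilon)\,\delta_r(f,x^*).$$

*Fix also a signal $x$, a noise vector $\mu$, a positive $R\ge\|x\|_2$ and an integer $L\ge1$. Given $M$, $Mx+\mu$, $f$, $R$ and $L$, the decoder returns $x^\#$ such that, with probability at least $1-Ln^{-10}$,*

$$\|x^\#-x\|_2\le C\Big(\|x-x^*\|_2+r+\frac{\|\mu\|_2}{\sqrt{\log n}}+2^{-L}R\Big).$$

*The decoder minimizes $f$ over $O(L\log n)$ compact convex sets, each given by linear and second-order cone constraints. It performs $L\cdot n^{O(1)}$ other arithmetic operations.*

The factor $\sqrt{\log n}$ in the noise term is the order of the Euclidean norm of a column of $M$.

*Proof.* *The matrix.* Put $\epsilon'=\epsilon/8$, and let $\kappa$ be given by Theorem 1 for $\epsilon'$. Let $\gamma=\kappa/10$ and $K_0=\lceil(3200/\kappa)^2\rceil$, and take $T,d'$ from Section 2.3. Choose $d=O_\epsilon(\log n)$ large enough for Theorem 1 and such that $2K_0d'\le\epsilon'd$. Set

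$$b=\Big\lfloor\frac m{d+2K_0d'}\Big\rfloor,\qquad b'=K_0b .$$

The matrix $M$ is a $(b,d)$-hash matrix $A$ stacked on an independent $(2b',d')$-hash matrix $B$. It has at most $m$ rows and exactly $d+d'$ ones per column.

For large $C$ we have $m\ge2d/\epsilon'$. Then $b\ge2$ and $(b-1)d\ge m/(1+\epsilon')-2d\ge(1-2\epsilon')m$. Hence

$$(1-\epsilon')^2(b-1)d\ge(1-\epsilon/2)m\ge\delta_r(f,x^*).\tag{7}$$

From $Mx+\mu$ the decoder computes $s_A=\bar Ax+\bar\mu$ and $s_B=\tilde Bx+\tilde\mu$. The vectors $\bar\mu$ and $\tilde\mu$ are fixed and have norms at most $\sqrt2\|\mu\|_2$.

*The decoder.* The step $\mathrm{Halve}(u,\rho)$ computes $v=\mathrm{Box}(u,\rho)$, with $\theta=100\rho/\sqrt{b'}$, and returns a solution of

$$\min f(y)\quad\text{subject to}\quad\|\bar Ay-s_A\|_1\le\gamma d\sqrt b\,\rho,\quad\operatorname{dist}(y,\,v+4\theta B_\infty)\le\gamma\rho,\quad\|y-u\|_2\le2\rho .$$

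Ties are broken by a fixed rule. If the program is infeasible, the step returns $u$.

Let $R_t=2^{-t}R$ and $x_0=0$. For $t=1,\dots,L$, *stage* $t$ proceeds as follows.

1. Set $\rho=2^TR_t$. Translate the grid $(\rho/\sqrt n)\mathbb Z^n$ by a fresh uniformly random shift, and let $u$ be the grid point nearest to $x_{t-1}$.
2. Repeat $T$ times: replace $u$ by $\mathrm{Halve}(u,\rho)$, and then $\rho$ by $\rho/2$.
3. Set $x_t=u$.

The output is $x^\#=x_{\hat t}$, where $\hat t\le L$ is the largest index such that $\|x_t-x_{t-1}\|_2\le3R_t$ for all $1\le t\le\hat t$.

*One step.* Let $E=\|x-x^*\|_2+r+\|\mu\|_2/\sqrt{\log n}$ and $C_1=4/\gamma$. Call a radius $\rho$ *large* if $\rho\ge C_1E$. A large radius satisfies $\rho/4>r$, and the decoder uses at most $L+T$ distinct radii. By (7), Theorem 1 and Claim 1, the following two statements hold except with probability $(L+T+1)n^{-20}$:

* for every large radius $\rho$ that is used, every $\kappa$-flat $z\in\Omega(\rho/4)$ has $\|\bar Az\|_1\ge\kappa d\sqrt b$;
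* $\|\bar A(x-x^*)\|_1\le2d\sqrt b\,\|x-x^*\|_2$.

Fix such an $A$. We claim that if $\rho$ is large and the call to Box is legal and accurate, then the output $y$ of $\mathrm{Halve}(u,\rho)$ satisfies

$$\|y-x\|_2\le\rho/2.\tag{8}$$

First, $x^*$ is feasible. For the first constraint,

$$\|\bar Ax^*-s_A\|_1\le2d\sqrt b\,\|x-x^*\|_2+\sqrt{bd}\,\|\bar\mu\|_2\le2d\sqrt b\,E\le\gamma d\sqrt b\,\rho .$$

The other two hold because $x$ lies in the box, $\|x-u\|_2\le\rho$, and $\|x-x^*\|_2\le\gamma\rho$.

It follows that $f(y)\le f(x^*)$. As the difference of two feasible points, $z=y-x^*$ satisfies

$$\|z\|_2\le4\rho,\qquad\|\bar Az\|_1\le2\gamma d\sqrt b\,\rho,\qquad\operatorname{dist}(z,8\theta B_\infty)\le2\gamma\rho .$$

Suppose $\|z\|_2\ge\rho/4$. Then $z/\|z\|_2$ belongs to $\Omega(\rho/4)$. It is $\kappa$-flat, because $32\theta/\rho\le\kappa/\sqrt b$ and $8\gamma<\kappa$. But its image under $\bar A$ has $\ell_1$ norm at most $8\gamma d\sqrt b<\kappa d\sqrt b$, a contradiction. So $\|y-x\|_2\le\rho/4+\gamma\rho$, which proves (8).

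*One stage.* Let $t^*$ be the largest $t\in\{0,\dots,L\}$ with $R_t\ge C_1E$, or $0$ if there is none. All radii used in a stage $t\le t^*$ are large.

For such a stage, define its *ideal run* by rounding $x$ instead of $x_{t-1}$ in line 1, with the same shift and the same coins. Given $A$ and the shift, the first center of the ideal run is fixed, and each later center is a fixed function of the earlier outputs of Box. So Lemma 3 applies. The first call is legal, since rounding moves $x$ by at most $\rho/2$. By (8), a legal and accurate call makes the next call legal. Hence the ideal run ends within $R_t$ of $x$, except with probability $n^{3/2}2^{-T}$.

The grid has mesh $2^TR_t/\sqrt n$. Except with probability $4n^{3/2}2^{-T}$, every coordinate of $x$ is more than $2R_t$ away from all rounding boundaries. In that case, if $\|x_{t-1}-x\|_2\le R_{t-1}=2R_t$, the actual stage coincides with its ideal run.

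The ideal runs are defined without reference to earlier stages, so we may take a union bound over them. By induction, $\|x_t-x\|_2\le R_t$ for all $t\le t^*$, except with total probability

$$5Ln^{3/2}2^{-T}+(L+T+1)n^{-20}\le Ln^{-10}.$$

*The output.* On this event $\|x_t-x_{t-1}\|_2\le3R_t$ for $1\le t\le t^*$, so $\hat t\ge t^*$. Therefore

$$\|x^\#-x\|_2\le R_{t^*}+\sum_{t>t^*}3R_t=4R_{t^*}\le4\max\{2^{-L}R,\ 2C_1E\}.\qquad\square$$

## 3 Comparison with Gaussian matrices

### 3.1 Convex programs

For convex $f$ and a Gaussian matrix, the transition of $(P_f)$ from failure to success takes place at $m=\delta\pm O(\sqrt\delta)$, where $\delta=\delta(f,x)$ [ALMT14]. Since $\delta_0\le\delta$, Theorem 2 with $x^*=x$ and $r=0$ comes within a factor $1+\epsilon$ of this threshold whenever $\delta\ge C(\epsilon)\log n$. This includes total variation, with the matrix applied directly to the pixels. If $x$ has integer entries and there is no noise, then $L=\log_2R+O_\epsilon(1)$ stages followed by rounding recover $x$ exactly.

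We record two explicit cases.

**Corollary 1.** *Let $M,m,C,R,L$ be as in Theorem 2, with $\mu=0$. In each of the following cases, a fixed $x$ is recovered with*

$$\|x^\#-x\|_2\le C\big(\|x-x^*\|_2+2^{-L}R\big)$$

*and probability at least $1-Ln^{-10}$, by solving $O(L\log n)$ convex programs.*

1. *$U$ is any fixed orthogonal matrix, $x^*$ is a best $k$-term approximation of $x$ in the basis $U$, and $m\ge2(1+\epsilon)k\log(en/k)$.*
2. *$x$ is an $n_1\times n_2$ matrix with $n=n_1n_2$, $x^*$ is a best rank-$k$ approximation of $x$, and $m\ge3(1+\epsilon)k(n_1+n_2)$.*

*Proof.* Take $f(y)=\|U^Ty\|_1$ in the first case and the nuclear norm in the second. By [CRPW12, Propositions 3.10 and 3.11] and rotation invariance, the unit descent directions at $x^*$ have squared width at most $2k\log(n/k)+5k/4$ and $3k(n_1+n_2-k)$, respectively. Apply Theorem 2 with $r=0$. □

### 3.2 Arbitrary decoders

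Up to constant factors, the comparison extends to every decoder for Gaussian measurements. We make no claim about running time here.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathcal K\subseteq\mathbb R^n$ be closed and non-empty, and let $\alpha\ge1$ and $\beta\ge0$. Suppose that some decoder, given an $m_0\times n$ standard Gaussian matrix $\Gamma$ and $\Gamma x$, where $m_0\geq1$, has error at most $\alpha\operatorname{dist}(x,\mathcal K)+\beta$ with probability at least $2/3$ for each $x$.*

*If $C(m_0\log(2\alpha)+\log n)\le m\le n$, then the matrix and decoder of Theorem 2, with $\epsilon=1/2$, $\mu=0$ and a suitable $f$, achieve*

$$\|x^\#-x\|_2\le C\big(\operatorname{dist}(x,\mathcal K)+\beta+2^{-L}R\big)$$

*with probability at least $1-Ln^{-10}$, for each $x$ with $\|x\|_2\le R$.*

*Proof.* Let $\mathcal K'$ be a maximal $8\beta$-separated subset of $\mathcal K$, or $\mathcal K$ itself if $\beta=0$. Let $f$ be zero on $\mathcal K'$ and infinite elsewhere. We bound the local packing numbers of $\mathcal K'$ by a Gaussian channel argument, as in [PW11].

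Let $P\subseteq\mathcal K'$ be an $s$-separated set contained in a ball of radius $2s$. Increasing $s$ if necessary, we may assume $s\ge8\beta$. Choose $p\in P$ uniformly, and put $x=p+\sigma g$ with $\sigma=s/(64\alpha\sqrt n)$. With probability at least $15/16$ we have $\|\sigma g\|_2\le s/(16\alpha)$. So, with probability at least $1/2$, the Gaussian decoder returns a point within $s/4$ of $p$, which identifies $p$.

Given $\Gamma$, the sketch $\Gamma x$ is equivalent to the projection of $x$ onto the row space of $\Gamma$. This is a uniformly random subspace of dimension $m_0$. After the center of the ball is subtracted, the projection of $p$ has expected squared norm at most $4s^2m_0/n$. Fano's inequality, the capacity bound for the Gaussian channel and Jensen's inequality give

$$\tfrac12\log|P|-\log2\le I(p;\Gamma x\mid\Gamma)\le\frac{m_0}2\log\Big(1+\frac{4s^2}{n\sigma^2}\Big).$$

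Thus $\log|P|\le\Lambda$ for some $\Lambda=O(m_0\log(2\alpha))$ that does not depend on $s$.

Consequently, the part of $\mathcal K'$ in any ball is covered by $e^\Lambda$ balls of half the radius. Iterating, its part in a ball of radius $16\rho$ is covered by $e^{j\Lambda}$ balls of radius $16\rho\,2^{-j}$. By (F3), this part has width $O(\rho\sqrt\Lambda)$. By (F2), $\delta_0(f,x^*)=O(\Lambda)$ for every $x^*\in\mathcal K'$.

Apply Theorem 2 with $x^*$ a point of $\mathcal K'$ nearest to $x$. It satisfies $\|x-x^*\|_2\le\operatorname{dist}(x,\mathcal K)+8\beta$. □

### 3.3 Limitations

The decoder in Theorem 2 cannot be replaced by $(P_f)$.

**Proposition 1.** *Fix $\epsilon$, and let $M$ be the matrix of Theorem 2, with $m\le n^{1/4}$ and $\Delta$ ones per column. Let $8\Delta^2<k\le n/2$. There are a fixed orthonormal basis $U$ and a fixed $x$ that is $k$-sparse in $U$ such that, with probability $1-o(1)$ as $n\to\infty$, $x$ does not solve $(P_f)$ for $f(y)=\|U^Ty\|_1$.*

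*Proof.* Let $x=e_1-e_2$. Choose $U$ to act as the identity on the last $n-k$ coordinates, and so that the first $k$ entries of $U^Tx$ all equal $\sqrt{2/k}$. Then $f(x)=\sqrt{2k}>4\Delta$.

For a row $q$, let $z^q$ be the uniform probability vector on the columns $i>k$ that have a one in row $q$. With probability $1-o(1)$, every row has at least $n/(4m)$ such columns. In the block of $q$, the vector $Mz^q$ equals $e_q$. Conditionally on that block, every other entry of $Mz^q$ is an average of independent Bernoulli variables, whose mean is the reciprocal of the size of the entry's block. By Hoeffding's inequality, all these entries, for all $q$, are within $1/(2m)$ of their means, except with probability $2m^2e^{-n/(8m^3)}=o(1)$. Hence, for $q,q'$ in the same block,

$$\|M(z^q-z^{q'})-(e_q-e_{q'})\|_1\le1 .$$

Any vector $u$ whose blocks each sum to zero is a combination of such differences $e_q-e_{q'}$, with non-negative coefficients of total $\|u\|_1/2$. So there is $z$, supported on the last $n-k$ coordinates, with $\|z\|_1\le\|u\|_1$ and $\|u-Mz\|_1\le\|u\|_1/2$. The entries of $z$ sum to zero, so the blocks of $u-Mz$ again sum to zero. Iterating gives $u=My$ for some $y$ supported on those coordinates, with $\|y\|_1\le2\|u\|_1$.

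For $u=Mx$ we obtain a feasible $y$ with $f(y)=\|y\|_1\le4\Delta<f(x)$. □

For example, $(P_f)$ fails with $k=O(\log^2n)$ and $m=\lfloor n^{1/4}\rfloor$, while Corollary 1 needs only $O(\log^3n)$ rows.

Two other features of Theorem 2 are also necessary. First, a guarantee for each signal cannot be strengthened to one for all signals, since uniform $\ell_2/\ell_2$ recovery requires $\Omega(n)$ rows [CDD09]. Second, for binary matrices the logarithmic column weight is optimal when $m=\Theta(\log n)$. Recovering each $e_i$ with probability $1/2$ requires some realization with at least $n/2$ distinct columns. This gives $(em/\Delta)^\Delta\ge n/2$, so $\Delta=\Omega(\log n)$.

Our matrices place one non-zero entry in each block of a column, whereas those of [BI08] choose the positions in a column without this restriction. We have not analyzed that ensemble, or the unmodified total variation program used in their experiments.
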